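# Efficient Rank Aggregation with Hidden Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveys and recommender systems often protect pairwise comparisons by randomized response and let each user choose a privacy budget. Rate-optimal rank aggregation then weights users by their budgets, which must be disclosed. A budget, however, is itself sensitive. We determine the exact cost of keeping it hidden. For a general class of comparison models, the information about each item is asymptotically what it would be with disclosed budgets, after each user's signal strength is replaced by its posterior mean. We construct an estimator that knows neither the budgets nor their distribution and attains this bound. It has the exact local minimax constant, gives valid confidence intervals, and has the optimal error exponent for ordering each pair of items. Hiding is asymptotically free if and only if the mean squared error of inferring a user's strength from the released answers is small compared with the mean squared strength. The estimator runs in polynomial time above an explicit sample size. For a two-type population, low-degree polynomial estimators fail below that size, even where hiding is statistically free.

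## 1 Introduction

Pairwise comparisons are a standard way to collect preferences about products and candidates. Because the answers are personal, a platform may flip each of them at random before release (Warner, 1965). People differ in how much protection they want, so it is natural to let user $l$ choose a privacy budget $\epsilon_l$. Flipping multiplies the signal in that user's answers by $\tau_l=\tanh(\epsilon_l/2)$, which we call the user's *strength*.

Xu, Sun and Cheng (2024) studied this setting with $m$ items and $L$ users, each of whom compares each pair with probability $p$. Their adaptive debiased randomized response (ADRR) method removes the bias in each answer and weights its author by $\tau_l^2$. Up to a logarithm, the squared error per item is $1/(mpLB)$, where $B$ is the mean of the $\tau_l^2$. They showed that this order is optimal for such data.

Both steps of ADRR use $\epsilon_l$. Yet a request for strong protection says something about the person who makes it (Ghosh and Roth, 2011). Chaudhuri and Courtade (2025, Remark 1) note that users could randomize locally and withhold their budgets, and ask how the server would then know whose data are useful. Using only the average strength replaces $B$ by $(\mathbb E\tau)^2$, which can be arbitrarily smaller. Estimating each strength separately is inconsistent when users answer few questions.

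We show that the quantity governing this problem is
$$
B_*=\mathbb E\big[(\mathbb E[\tau\mid Y])^2\big]=B-\mathbb E\big[(\tau-\mathbb E[\tau\mid Y])^2\big],
$$
where $Y$ denotes the answers released by one user. The paper makes three contributions.

1. **The exact limit.** We compute the Fisher information about each item under hidden budgets. The formula covers every number of answers per user, and the budget distribution may change with $m$.
2. **An estimator that attains it.** Without knowing the budgets or their distribution, our estimator attains the exact local minimax risk and the optimal pairwise ranking exponents. Suppose that the budget distribution is fixed and the number of answers per user diverges, however slowly. Then no method that is told every budget, ADRR included, has asymptotically smaller local minimax risk.
3. **A computational threshold.** The estimator runs in polynomial time above an explicit sample size. For a two-type population we prove a matching lower bound for low-degree polynomials. Within that class, hiding budgets can cost a polynomial factor in users while costing nothing statistically.

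### 1.1 Related Work

**Private Ranking and Personalized Budgets.** Besides Xu et al. (2024), Cai, Chakraborty and Wang (2025) give optimal rates for private ranking, and Xia and Gu (2026) develop inference. These two papers use a common, known budget. Chaudhuri and Courtade (2025) protect the budgets from the public, but a trusted server sees them. In our setting the analyst never does.

**Aggregation with Unknown Reliabilities.** Our observation model is the Crowd-BT model of Chen et al. (2013), with reliabilities $(1+\tau_l)/2$. Jin et al. (2020) prove local convergence and error rates in a related model with unknown noise scales. To our knowledge, exact efficiency was not known in either model.

The closest theory concerns binary labels. Karger, Oh and Shah (2014) obtain order-optimal guarantees above a spectral threshold, which is the analogue of the second term in (7) below. Belief propagation weights workers by posterior reliabilities (Liu, Peng and Ihler, 2012). Ok et al. (2016) prove it optimal on sparse random assignments when the reliability distribution is known and there are enough workers per task. Schmidt and Zdeborová (2020) predict hard phases by methods of statistical physics. We treat continuous scores, an unknown distribution, sparse and dense designs, and sample sizes below the spectral threshold.

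**Techniques.** Posterior means of nuisance parameters appear in the classical fixed-dimensional theory of mixtures (Lindsay, 1983; van der Vaart, 1996). Learning a posterior mean by regression on held-out replicates is an idea from Ignatiadis et al. (2023). Our last step is an orthogonal one-step correction, as in Chernozhukov et al. (2018) and Liu, Fang and Lu (2023). The non-private counterparts of our sharp results are due to Chen, Gao and Zhang (2022a,b) and Gao, Shen and Zhang (2023). The computational lower bound uses the cumulant method of Schramm and Wein (2022).

### 1.2 Paper Organization

Section 2 gives the model. Section 3 computes the information and defines the estimator. Section 4 treats parameter estimation and ranking recovery, and Section 5 treats computation. The supplement discusses limitations and contains all proofs.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$ and $\lambda=\log m$. Limits are taken as $m\to\infty$. The quantities $L,p,G,\theta^\star$ introduced below may vary with $m$, while $F,\kappa,\gamma,C_L$ are fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed quantities, and all $o(1)$ terms are uniform over items.

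We write $a\preceq b$, or $a=\tilde O(b)$, if $|a|\lesssim\lambda^Cb$ for an absolute constant $C$ that does not depend on the constant $C_0$ of Assumption 3. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(m^{-C})$ for every $C$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. An unmarked norm is Euclidean.

## 2 Preliminaries on the Pairwise Ranking Model

Item $i$ is preferred to item $j$ with probability $F(\theta_i^\star-\theta_j^\star)$, where $F$ is a known distribution function with density $f$. Put $h=2F-1$. For a pair $e=ij$, put $M_e(\theta)=h(\theta_i-\theta_j)$ and $M_e=M_e(\theta^\star)$. There are $N=\binom m2$ pairs, and a user answers $k=pN$ of them on average.

User $l$ flips each answer with probability $1/(e^{\epsilon_l}+1)$. The released value $Y_e^{(l)}$ is $\pm1$, or $0$ if the pair was not compared, with $Y_{ji}^{(l)}=-Y_{ij}^{(l)}$. Given the strengths, these values are independent over users and pairs, and
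$$
\mathbb P\big(Y_e^{(l)}=\pm1\mid\tau_l\big)=\frac p2(1\pm\tau_lM_e). \tag{1}
$$
The strengths are independent draws from an unknown distribution $G$ on $[0,1]$, whose largest support point is $\tau_{\max}$. The analyst sees only the $Y^{(l)}$. For a generic user, define
$$
w=\mathbb E[\tau\mid Y],\qquad B=\mathbb E\tau^2,\qquad B_*=\mathbb Ew^2,\qquad n=mpLB_*.
$$
We will see that $n$ is the effective number of comparisons per item.

**Assumption 1 (Link).** The density $f$ is even, positive, log-concave, and strictly decreasing on $[0,\infty)$.

**Assumption 2 (Three levels).** We have $\sum_i\theta_i^\star=0$ and $\|\theta^\star\|_\infty\le\kappa$. There are sets $V_1,V_2,V_3$, each of at least $\gamma m$ items, such that $\theta_i^\star-\theta_j^\star\ge\gamma$ whenever $i\in V_a$ and $j\in V_{a+1}$.

**Assumption 3 (Sample size).** We have $L\le m^{C_L}$, $n\gtrsim\lambda^{C_0}$ and $LB_*\gtrsim\lambda^{C_0}\tau_{\max}^2$, where $C_0$ is a sufficiently large absolute constant.

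Assumption 1 covers the Bradley–Terry–Luce, Thurstone–Mosteller and Dawkins models. Some condition like Assumption 2 is necessary. If $\theta^\star$ takes only two values, at distance $d$, the data depend on $(G,d)$ only through the law of $\tau h(d)$, so $d$ is not identifiable. With three levels, flipped comparisons no longer follow the original model. Xu et al. (2024) identified this as the obstacle to using randomized response, and here it is what identifies the scale. The last condition in Assumption 3 says that a handful of users do not carry most of the information.

## 3 Pairwise Rankings with Hidden Budgets

### 3.1 Information in the Released Rankings

Let $\psi_x(t)=t^2/(1-t^2x^2)$, and define
$$
I_i=pL\sum_{j\ne i}h'(\theta_i^\star-\theta_j^\star)^2\,\mathbb E\,\psi_{M_{ij}}(w). \tag{2}
$$
Then $I_i\asymp n$. Let $I_i^{\rm pub}$ be the same expression with $\tau$ in place of $w$. By (1), $I_i^{\rm pub}$ is the Fisher information for $\theta_i$ when the budgets are disclosed. Define
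$$
\mathcal N=\{\theta:\mathbf 1^\top\theta=0,\ \|\theta-\theta^\star\|_\infty\le\lambda^{-3}\}.
$$

**Lemma 1.** Under Assumptions 1–3, let $\theta\in\mathcal N$, and let $x\in\mathbb R^m$ have at most two nonzero entries. The Fisher information of the released data at $\theta$ in direction $x$ is $(1+o(1))\sum_ix_i^2I_i$, uniformly in $\theta$ and $x$.

A hidden budget makes all the answers of a user dependent. Lemma 1 shows that, to first order, the only effect is to replace $\tau$ by $w$.

**Lemma 2.** Under Assumptions 1 and 2,
$$
B_*=(\mathbb E\tau)^2+\operatorname{Var}(w),\qquad B-B_*=\mathbb E(\tau-w)^2\lesssim\frac1k,\qquad I_i^{\rm pub}-I_i\asymp mpL(B-B_*).
$$

Thus hiding is asymptotically free exactly when $\mathbb E(\tau-w)^2=o(B)$. The first identity also describes a tradeoff. A population in which everyone used the average strength would have $B_*=(\mathbb E\tau)^2$. The gain from personalization is therefore $\operatorname{Var}(w)$, which is precisely the part of the variance of the strengths that the released answers reveal.

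**Example 1.** Let $G=(1-\alpha)\delta_0+\alpha\delta_t$ with $\alpha\le1/2$, so that only a fraction $\alpha$ of the users release any signal. For a constant $c>0$,
$$
1-\alpha^{-1/2}e^{-ckt^2}\le B_*/B\le2\alpha e^{kt^2}.
$$
As $\alpha\to0$, almost all information is lost if $kt^2\le\frac12\log(1/\alpha)$. Almost none is lost if $kt^2\ge c^{-1}\log(1/\alpha)$.

### 3.2 Empirical Bayes Debiased Estimator

The estimator learns the posterior means from the data, calibrates their scale, and makes one correction step. Example 1 shows why care is needed. Since $B_*$ can depend exponentially on $k$, the weights must use almost all of a user's answers. Efficiency requires the correction for item $i$ to use almost all answers about $i$. We meet both requirements by computing separate weights for each item.

Put $\eta=\lambda^{-C_0/20}$. Give each pair, independently, one of seven colors with probability $\lambda^{-4}$ each, and otherwise leave it uncolored. Let $H_a$ be the graph of color $a$. Let $S_i$ be the uncolored pairs containing $i$, oriented away from $i$, and let $A_i$ be the other uncolored pairs. Define the $L\times m$ matrix of net wins by $X^{(a)}_{lj}=\sum_{r:jr\in H_a}Y^{(l)}_{jr}$.

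For a unit vector $u\in\mathbb R^L$, let $u^\flat$ be $u$ with its entries clipped to $[-\sqrt{mp},\sqrt{mp}]$. Let $\bar h$ equal $h$ on $[-4\kappa,4\kappa]$ and continue linearly with slope $h'(4\kappa)$. For $c\ne0$, let $\theta(u,a,c)$ be the centered solution of
$$
\sum_{r:jr\in H_a}\bar h(\theta_j-\theta_r)=\frac1{cp}\sum_lu_l^\flat X_{lj}^{(a)},\qquad j\in[m]. \tag{3}
$$
When $H_a$ is connected, (3) is the stationarity condition of a strongly convex function on $\mathbf 1^\perp$. Let $\mathcal C$ be the set of nonzero multiples of $1/(mL)$ in $[-\sqrt L,\sqrt L]$.

**Step 0 (Candidates).** Let $\mathcal G=(\eta^7\mathbb Z\cap[-2\kappa,2\kappa])^m$. The *exhaustive* version takes $\mathcal T=\mathcal G$. The *fast* version lets $\mathcal T$ contain a point of $\mathcal G$ nearest to $\theta(u,3,c)$, for every $c\in\mathcal C$ and two choices of $u$. The first is $u\propto\mathbf 1$. The second is $u\propto X^{(1)}v$, where $v$ is a top left singular vector of $X^{(1)\top}X^{(2)}$.

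The remaining steps are run for each item $i$.

**Step 1 (Weights).** Put $t_0=\eta^{-2}k^{-1/2}$, $t_1=\min(1,2t_0)$ and $Q=\lceil(\log\lambda)^2\rceil$. For a candidate $\theta'$ and a user with answers $Y$, compute
$$
P_q(\theta')=\sum_{e\in A_i}\big(M_e(\theta')Y_e\big)^q,\qquad
\tilde t=\frac{P_1(\theta')}{p\sum_{e\in A_i}M_e(\theta')^2},
$$
with $0/0=0$. Two users belong to the same *cell* if they share the following labels:

- $\lfloor\eta^{-1}\log\tilde t\rfloor$, after clipping $\tilde t$ to $[1/m,2]$;
- $\lfloor\eta^{-2}t_1^qP_q(\theta')\rfloor$ for each $q\le Q$, after clipping $t_1^qP_q(\theta')$ to $[-\eta^{-5},\eta^{-5}]$.

There are $\exp(O(\log^3\lambda))=m^{o(1)}$ cells. Minimize
$$
\sum_l\sum_{e\in H_4}\big(Y_e^{(l)}-p\,w_l'M_e(\theta')\big)^2 \tag{4}
$$
over $\theta'\in\mathcal T$ and over $w'\in([0,1]\cap(mL)^{-1}\mathbb Z)^L$ that are constant on the cells of $\theta'$. Set $u=w'/\|w'\|$.

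**Step 2 (Scale).** Let $Z_e=p^{-1}\sum_lu_l^\flat Y_e^{(l)}$. Among positive $c\in\mathcal C$ with $\|\theta(u,5,c)\|_\infty\le2\kappa$, let $\tilde c$ minimize
$$
\sum_{e\in H_6}\big(Z_e-cM_e(\theta(u,5,c))\big)^2.
$$
Set $\tilde\theta=\theta(u,5,\tilde c)$, $\tilde M_e=M_e(\tilde\theta)$ and $\hat w_l=\min(\tilde cu_l^\flat,1)$.

**Step 3 (Debiasing).** For $e=ij\in S_i$, put $\tilde h_e'=h'(\tilde\theta_i-\tilde\theta_j)$ and
$$
\beta_{le}=\frac{\tilde h_e'\hat w_l}{1-\hat w_l^2\tilde M_e^2},\qquad
g_l=\sum_{e\in S_i}\beta_{le}\tilde h'_e,\qquad
\hat I_i=p\sum_l\hat w_lg_l.
$$
For each $l$, let $(\beta_{le})_{e\in H_7}$ be the solution of least norm of
$$
\sum_{e\in S_i\cup H_7}\beta_{le}\nabla M_e(\tilde\theta)=g_l\Big(\mathbf e_i-\frac{\mathbf 1}m\Big),\qquad
\sum_{e\in S_i\cup H_7}\beta_{le}\tilde M_e=0. \tag{5}
$$
The first equation removes the errors in the other scores to first order. The second removes the error $\tau_l-\hat w_l$, which need not be small. Output
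$$
\hat\theta_i=\tilde\theta_i+\frac1{\hat I_i}\sum_l\sum_{e\in S_i\cup H_7}\beta_{le}\big(Y_e^{(l)}-|Y_e^{(l)}|\,\hat w_l\tilde M_e\big), \tag{6}
$$
clipped to $[-2\kappa,2\kappa]$. An undefined candidate in Step 0 is omitted, and the output is $0$ if a later step is undefined.

## 4 Rank Aggregation with Hidden Budgets

In this section Assumptions 1–3 hold, and $\hat\theta$ is the exhaustive version.

### 4.1 Parameter Estimation

**Theorem 1.** For every item $i$,
$$
\mathbb E(\hat\theta_i-\theta_i^\star)^2\le\frac{1+o(1)}{I_i},\qquad
\hat I_i^{1/2}(\hat\theta_i-\theta_i^\star)\Rightarrow N(0,1).
$$
With probability tending to one, $\max_i\sqrt{I_i}\,|\hat\theta_i-\theta_i^\star|\le(1+o(1))\sqrt{2\log m}$.

Knowing $G$ would not improve the constant.

**Theorem 2.** With the infimum over all estimators, including those that know $G$ and $\mathcal N$,
$$
\inf_{\check\theta}\ \sup_{\theta\in\mathcal N}\mathbb E_\theta\|\check\theta-\theta\|^2=(1+o(1))\sum_{i=1}^m\frac1{I_i}.
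$$
The estimator $\hat\theta$ attains this value.

With disclosed budgets, the same proof gives the lower bound $(1-o(1))\sum_i1/I_i^{\rm pub}$. By Lemma 2, $\hat\theta$ attains even that bound whenever $kB\to\infty$. In this regime it removes the logarithm from the $\ell_2$ bound of Xu et al. (2024) and has the optimal constant, without being given any budget.

### 4.2 Top-$K$ Ranking Recovery

Let $\Delta_K$ be the gap between the $K$-th and $(K+1)$-th largest scores.

**Theorem 3.** Fix $\delta>0$. If
$$
\Delta_K\min_i\sqrt{I_i}\ge(1+\delta)\Big(\sqrt{2\log K}+\sqrt{2\log(m-K)}\Big),
$$
then the $K$ largest entries of $\hat\theta$ identify the top $K$ items with probability tending to one.

### 4.3 Full Ranking Recovery

For $\theta_i^\star>\theta_j^\star$, put $z_{ij}=(\theta_i^\star-\theta_j^\star)/(I_i^{-1}+I_j^{-1})^{1/2}$. A ranking procedure is *equivariant* if relabeling the items relabels its output, in distribution.

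**Theorem 4.** For every such pair,
$$
\mathbb P(\hat\theta_i\le\hat\theta_j)\le2e^{-(1-o(1))z_{ij}^2/2}+\mathrm{negl}.
$$
Every equivariant procedure, even one that knows $G$, ranks $j$ above $i$ with probability at least
$$
\tfrac12e^{-(1+o(1))z_{ij}^2/2-2z_{ij}}-\mathrm{negl}.
$$

Summing over pairs gives upper and lower bounds on the expected Kendall distance. Their exponents match pair by pair as $z_{ij}\to\infty$, down to the negligible terms, and both hold at the given $\theta^\star$.

## 5 Computational Cost of Hidden Budgets

The fast version takes polynomial time. It computes one singular vector and solves polynomially many convex problems, and for fixed $\theta'$ the objective (4) separates over cells.

**Theorem 5.** Suppose that Assumptions 1–3 hold and
$$
mpL\max\{(\mathbb E\tau)^2,\ kB^2\}\gtrsim\lambda^{C_0}. \tag{7}
$$
Then the fast version has all the guarantees stated for $\hat\theta$ in Theorems 1–4.

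Condition (7) follows from Assumption 3 if $G$ is fixed or if $kB\gtrsim1$. For Example 1 with $t=1/2$ and $k\ge1$, it reads $L\alpha^2k^2\gtrsim m\lambda^{C_0}$. The next result shows that low-degree polynomials cannot improve this by a polynomial factor.

**Theorem 6.** Let Assumption 1 hold, let $G=(1-\alpha)\delta_0+\alpha\delta_{1/2}$, and let $\theta_1,\dots,\theta_m$ be independent and uniform on $[-1,1]$. Fix $\delta>0$ and suppose that
$$
1\le k^2\le m^{1-\delta},\qquad L\alpha^2k^2\le m^{1-\delta}.
$$
Every polynomial $\phi$ of degree at most $m^{\delta/15}$ in the released data satisfies $\mathbb E(\phi-\theta_1)^2\ge(1-o(1))\operatorname{Var}(\theta_1)$.

For instance, take $\alpha=m^{-0.3}$, $k=m^{0.1}$ and $L=m^{1.3}$. By Example 1, $B_*/B\to1$ and $n\asymp m^{0.1}$, so the exhaustive estimator is as accurate as if all budgets were public. Yet low-degree polynomials do no better than a constant guess. Theorem 6 is unconditional for this class of estimators. For general algorithms it is only evidence, since low-degree predictions can fail (Mao, 2026).

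## References

- Cai, T. T., Chakraborty, A. and Wang, Y. (2025). Optimal differentially private ranking from pairwise comparisons. arXiv:2507.09388.
- Chaudhuri, S. and Courtade, T. A. (2025). Managing correlations in data and privacy demand. arXiv:2509.02856.
- Chen, P., Gao, C. and Zhang, A. Y. (2022a). Optimal full ranking from pairwise comparisons. *Ann. Statist.* 50.
- Chen, P., Gao, C. and Zhang, A. Y. (2022b). Partial recovery for top-$k$ ranking. *Ann. Statist.* 50.
- Chen, X., Bennett, P. N., Collins-Thompson, K. and Horvitz, E. (2013). Pairwise ranking aggregation in a crowdsourced setting. *WSDM*.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.
- Ghosh, A. and Roth, A. (2011). Selling privacy at auction. *EC*.
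- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA* 118.
- Jin, T., Xu, P., Gu, Q. and Farnoud, F. (2020). Rank aggregation via heterogeneous Thurstone preference models. *AAAI*.
- Karger, D. R., Oh, S. and Shah, D. (2014). Budget-optimal task allocation for reliable crowdsourcing systems. *Oper. Res.* 62.
- Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* 11.
- Liu, Q., Peng, J. and Ihler, A. (2012). Variational inference for crowdsourcing. *NeurIPS*.
- Liu, Y., Fang, E. X. and Lu, J. (2023). Lagrangian inference for ranking problems. *Oper. Res.* 71.
- Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
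- Ok, J., Oh, S., Shin, J. and Yi, Y. (2016). Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619.
- Schmidt, C. and Zdeborová, L. (2020). Dense limit of the Dawid–Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. *J. Phys. A* 53.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. *Ann. Statist.* 24.
- Warner, S. L. (1965). Randomized response. *JASA* 60.
- Xia, X. and Gu, J. (2026). Differentially private statistical inference for rankings from pairwise comparisons. arXiv:2611.13485.
- Xu, S., Sun, W. W. and Cheng, G. (2024). Rate-optimal rank aggregation with private pairwise rankings. arXiv:2402.16792.

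# Supplementary Materials

## S.1 Summary and Limitations

The results give the exact cost of withholding budgets under randomized response. They do not optimize over other mechanisms. Withholding a budget is also not a formal privacy guarantee for it, and Lemma 2 measures how much is revealed.

We assume that budgets are sampled independently of preferences. The logarithmic factors are not optimized, and no finite-sample performance is claimed. We prove no converse to the constant in Theorem 3, and (7) is matched only for the family in Theorem 6.

## S.2 Proof

### S.2.1 Notations and Auxiliary Lemmas

Put $h_0=h(4\kappa)<1$, $\sigma=\sqrt{LB_*}$ and $\rho=\lambda/\sqrt k$. Assumption 3 gives
$$
mp\sigma^2=n,\qquad n^{-1/2}\lesssim\eta^{10},\qquad\tau_{\max}\lesssim\eta^{10}\sigma,\qquad pB_*\ge1/(mL).
$$
We take $C_0$ so large that each $\tilde O(\eta)$ term below is $O(\lambda^{-2})$.

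By Chernoff's bound the coloring has the following two properties w.h.p., and we condition on such a coloring:

- Every item lies in $O(m/\lambda^4)$ colored pairs.
- In each $H_a$, any two items have at least $\gamma m/(2\lambda^8)$ common neighbors in each of $V_1,V_2,V_3$.

In particular, $\sum_{e\in H_a}M_e^2\succeq m^2$.

We use Bernstein's inequality in two forms. A sum of independent centered terms, bounded by $b$ and with total variance $V$, is $O(\lambda\sqrt V+\lambda^2b)$ w.h.p. For a family of $e^{2m\lambda}$ such sums, w.h.p. each is $\tilde O(\sqrt{mV}+mb)$.

Call a set $A$ of pairs *large* if it omits $O(N/\lambda^4)$ pairs. The sets $A_i$ and $A_i\cap A_j$ are large. Define
$$
w^A=\mathbb E[\tau\mid Y_A],\qquad s^A=\mathbb E[\tau^2\mid Y_A],\qquad v^A=s^A-(w^A)^2.
$$
The following lemmas are proved in Section S.2.3.

**Lemma S1 (Concentration).** Let $\theta\in\mathcal N$ and let $A$ be large. W.h.p., $|\tau-w^A|\le\rho$ and $\mathbb P(|\tau-w^A|>\rho\mid Y_A)\le(mL)^{-2}$. Moreover,
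$$
p\,\mathbb E[v^As^A]\le3\lambda^2\,\mathbb E(w^A)^2/N+\mathrm{negl}.
$$

**Lemma S2 (Stability).** Let $|\psi''|\lesssim1$ on $[0,1]$. For $\theta\in\mathcal N$ and large sets $A\subset A'$,
$$
|\mathbb E_\theta\psi(w^{A'})-\mathbb E_\theta\psi(w^A)|\lesssim\lambda^2B_*\frac{|A'\setminus A|}N,\qquad
|\mathbb E_\theta\psi(w)-\mathbb E_{\theta^\star}\psi(w)|\lesssim\frac{B_*}\lambda.
$$
Each posterior mean is computed under the parameter of its expectation.

**Lemma S3 (Calibration).** Let $A$ be large, and write $\tau$ and $w^A$ also for the vectors over users. For a family of at most $e^{2m\lambda}$ vectors $x$ determined by the answers on $A$, w.h.p. every member satisfies $|\langle\tau-w^A,x\rangle|\preceq\|x\|/\sqrt{mp}$.

**Lemma S4 (Identification).** Let $H$ be one of the $H_a$.

(a) If $c\ge0$ and $\|\theta'\|_\infty\le2\kappa$, then $\min(|c-1|,1)^2\preceq m^{-2}\sum_{e\in H}(cM_e(\theta')-M_e)^2$.

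(b) If $\theta\in\mathcal N$, $x\perp\mathbf 1$ and $y\in\mathbb R$, then $m\|x\|^2+m^2y^2\preceq\sum_{e\in H}(\nabla M_e(\theta)^\top x+yM_e(\theta))^2$.

**Lemma S5 (Weighted fit).** Let the unit vector $u$ be determined by answers outside $H_a$, and put $c_*=\langle u^\flat,\tau\rangle$. W.h.p., for all $c\ne0$,
$$
\|\theta(u,a,c)-\theta^\star\|_\infty\preceq\big(|c-c_*|+(mp)^{-1/2}\big)/|c|.
$$

**Lemma S6 (Cells).** Let $\theta'\in\mathcal G$ be determined by answers outside $A_i$, with $\|\theta'-\theta^\star\|_\infty\le\eta^7$. W.h.p., any two users $l,l'$ in the same cell satisfy $|w_l^{A_i}-w_{l'}^{A_i}|\lesssim\eta w_l^{A_i}+1/(mL)$.

### S.2.2 Proof of All Theorems

The upper bounds all follow from one expansion.

**Theorem S1.** Suppose that $\mathcal T\subset\mathcal G$ is determined by the answers on $H_1\cup H_2\cup H_3$, and that w.h.p. it contains a vector within $\eta^7$ of $\theta^\star$ in sup norm. For $i\ne j$ there are variables $U_i,U_j$ such that, w.h.p.,
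$$
\hat\theta_i-\theta_i^\star=\frac{U_i}{I_i}+O\Big(\frac1{\lambda\sqrt n}\Big),\qquad\hat I_i=(1+O(\lambda^{-2}))I_i,
$$
and likewise for $j$. Given the strengths and the answers on $A_i\cap A_j$, the variables $U_i$ and $U_j$ are independent, and each is a sum of independent centered $O(1)$ terms. Their conditional variances are $(1+o(1))I_i$ and $(1+o(1))I_j$ w.h.p.

**Proof of Theorem S1.** All bounds below hold w.h.p. Write $w$ for the vector $(w_l^{A_i})_l$. Its squared entries are independent and at most $\tau_{\max}^2$. Lemma S2 and Bernstein's inequality therefore give $\|w\|^2=(1+O(\lambda^{-2}))\sigma^2$.

*Step 1: the direction of the weights.* Let $\mathcal W$ be the family of all pairs $(\theta',w')$ allowed in (4) when $\mathcal T=\mathcal G$. It is determined by the answers on $A_i$, and $\log|\mathcal W|\lesssim m\log\lambda$. To each member associate the array $w'\otimes M(\theta')$ on $[L]\times H_4$.

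Apply Lemma S6 to the member of $\mathcal T$ closest to $\theta^\star$, and in each cell round the value of $w$ at one user. This gives a feasible array $W^\circ$ with $\|W^\circ-w\otimes M\|\lesssim\eta\sigma m$.

Let $W'$ be the minimizing array and $\Delta=W'-W^\circ$. Optimality in (4) gives
$$
\tfrac p2\|\Delta\|^2\le\langle Y-p\,\tau\otimes M,\Delta\rangle+p\langle(\tau-w)\otimes M,\Delta\rangle+p\langle w\otimes M-W^\circ,\Delta\rangle.
$$
We bound the first two terms uniformly over differences of arrays from $\mathcal W$. Given $\tau$ and the answers on $A_i$, Bernstein's inequality bounds the first by $\tilde O(\sqrt{mp}\,\|\Delta\|+m)$. The second is $p\langle\tau-w,x\rangle$, where $x_l=\sum_eM_e\Delta_{le}$ and $\|x\|\le m\|\Delta\|$. By Lemma S3 it is $\tilde O(\sqrt{mp}\,\|\Delta\|)$. The third is $O(p\eta\sigma m\|\Delta\|)$. Since $\sqrt{m/p}=\sigma m/\sqrt n$, we obtain
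$$
\|W'-w\otimes M\|\preceq\eta\sigma m.
$$
Project the user index onto the orthogonal complement of the selected $w'$. As $\sum_{H_4}M_e^2\succeq m^2$, the distance from $w$ to the line through $w'$ is $\tilde O(\eta\sigma)$. Both vectors are nonnegative, so $\|u-w/\|w\|\|\preceq\eta$. The entries of $w/\|w\|$ are at most $2/\sigma\le\sqrt{mp}$, so the same bound holds for $u^\flat$. Lemma S3 now gives
$$
c_*:=\langle u^\flat,\tau\rangle=\|w\|(1+\tilde O(\eta)).
$$

*Step 2: the scale.* Let $T(c)=cM(\theta(u,5,c))$, restricted to $H_6$, and let $c^\circ\in\mathcal C$ be closest to $c_*$. By Lemma S5, $c^\circ$ is feasible and $\|T(c^\circ)-c_*M\|\preceq\sqrt{m/p}$.

Condition on $\tau$ and the answers outside $H_6$. For any fixed array $x$, Bernstein's inequality gives
$$
|\langle Z-c_*M,x\rangle|\preceq\|x\|/\sqrt p+\sqrt{m/p}\,\|x\|_\infty\preceq\sqrt{m/p}\,\|x\|.
$$
Apply this to the polynomially many arrays $T(c)-T(c^\circ)$. Optimality of $\tilde c$ gives
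$$
\|T(\tilde c)-T(c^\circ)\|^2\le2\langle Z-T(c^\circ),T(\tilde c)-T(c^\circ)\rangle,
$$
and hence $\|T(\tilde c)-c_*M\|\preceq\sigma m/\sqrt n$. Divide by $c_*$ and use Lemma S4(a) to get $|\tilde c/c_*-1|\preceq n^{-1/2}$. With Lemma S5 and Step 1, this yields
$$
\|\tilde\theta-\theta^\star\|_\infty\preceq n^{-1/2},\qquad\|\hat w-w\|\preceq\eta\sigma. \tag{S1}
$$

*Step 3: the coefficients.* On $S_i$ we have $\beta_{le}\asymp\hat w_l$, so $g_l\asymp m\hat w_l$. The equations (5) prescribe
$$
\sum_{e\in H_7}\beta_{le}\nabla M_e(\tilde\theta)=b_l,\qquad\sum_{e\in H_7}\beta_{le}\tilde M_e=b_l',
$$
where $b_l=\sum_{e=ir\in S_i}\beta_{le}\tilde h_e'\mathbf e_r-g_l\mathbf 1/m$ and $b_l'=-\sum_{e\in S_i}\beta_{le}\tilde M_e$. Here $b_l\perp\mathbf 1$, $\|b_l\|\lesssim\sqrt m\,\hat w_l$ and $|b_l'|\lesssim m\hat w_l$. By Lemma S4(b), for $x\perp\mathbf 1$,
$$
|b_l^\top x+b_l'y|\preceq\hat w_l\,\big\|(\nabla M_e(\tilde\theta)^\top x+y\tilde M_e)_{e\in H_7}\big\|.
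$$
By duality, (5) is solvable and
$$
\|(\beta_{le})_{e\in H_7}\|\preceq\hat w_l,\qquad\sum_{e\in S_i\cup H_7}|\beta_{le}|\preceq g_l. \tag{S2}
$$

Next, $\hat I_i=p\sum_{e\in S_i}(\tilde h_e')^2\sum_l\psi_{\tilde M_e}(\hat w_l)$. We have $|\psi_x(a)-\psi_x(b)|\lesssim|a-b|(a+b)$ for $|x|\le h_0$. So by (S1), replacing $(\hat w,\tilde\theta)$ with $(w,\theta^\star)$ changes $\hat I_i$ by $\tilde O(\eta n)$. Bernstein's inequality and Lemma S2 then give $\hat I_i=(1+O(\lambda^{-2}))I_i$.

Finally, expand
$$
g_l=\sum_{e\in S_i}(\tilde h_e')^2\sum_{q\ge0}\tilde M_e^{2q}\hat w_l^{2q+1}.
$$
The terms with $q>\lambda^2$ are negligible. The vector $\hat w$ lies in a family indexed by $\mathcal W\times\mathcal C$, so Lemma S3 applies to its remaining entrywise powers. It gives $p|\langle\tau-w,g\rangle|\preceq\sqrt n$. Also $p|\langle w-\hat w,g\rangle|\preceq\eta n$ by (S1). Thus
$$
p\langle\tau,g\rangle=\hat I_i(1+\tilde O(\eta)). \tag{S3}
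$$

*Step 4: the expansion.* Condition on $\tau$ and all answers outside $S_i\cup H_7$, which fixes the coefficients in (6). By the second equation in (5), the double sum in (6) has conditional mean
$$
p\sum_{l,e}\beta_{le}(\tau_lM_e-\hat w_l\tilde M_e)=p\sum_l\tau_l\sum_e\beta_{le}(M_e-\tilde M_e).
$$
A positive log-concave density is locally Lipschitz, so $h'$ is too. Both $\theta^\star$ and $\tilde\theta$ are centered. Taylor's formula, the first equation in (5), (S1) and (S2) show that the mean equals
$$
p\langle\tau,g\rangle\big(\theta_i^\star-\tilde\theta_i+\tilde O(1/n)\big).
$$
Let $\Xi$ be the double sum minus this mean. By (S1) and (S3),
$$
\hat\theta_i-\theta_i^\star=\Xi/\hat I_i+\tilde O(\eta/\sqrt n). \tag{S4}
$$

Put $\bar w=w^{A_i\cap A_j}$. Lemma S2 with $\psi(t)=t^2$ gives $\mathbb E(w_l-\bar w_l)^2\lesssim\lambda^2B_*/m$. Hence $\|w-\bar w\|^2\preceq\sigma^2/m+\tau_{\max}^2\preceq\eta^2\sigma^2$. For $e=ir$, write $h_e'=h'(\theta_i^\star-\theta_r^\star)$ and $R_{le}=Y_e^{(l)}-|Y_e^{(l)}|\bar w_lM_e$. Define
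$$
U_i=\sum_l\sum_{e\in S_i\setminus\{ij\}}\frac{h_e'\bar w_l}{1-\bar w_l^2M_e^2}\big(R_{le}-p(\tau_l-\bar w_l)M_e\big).
$$
Under our conditioning, $\Xi-U_i$ is a sum of independent centered $\tilde O(1)$ terms. By (S2), the pairs in $H_7\cup\{ij\}$ contribute variance $\tilde O(p\sigma^2)=\tilde O(n/m)$. The other pairs contribute
$$
O\big(mp\|\hat w-\bar w\|^2+n\|\tilde\theta-\theta^\star\|_\infty^2\big)=\tilde O(\eta^2n).
$$
So $\Xi-U_i=\tilde O(\eta\sqrt n)$. Also $|U_i|\lesssim\lambda\sqrt n$. Substituting in (S4) proves the expansion and shows that the final clipping is inactive.

The sets $S_i\setminus\{ij\}$, $S_j\setminus\{ij\}$ and $A_i\cap A_j$ are disjoint, which gives the conditional independence. For the variance, note that
$$
\operatorname{Var}(R_{le}\mid\tau_l,\bar w_l)=p(1-2\tau_l\bar w_lM_e^2+\bar w_l^2M_e^2)-p^2(\tau_l-\bar w_l)^2M_e^2.
$$
By Lemma S1, the last term contributes $O(np\rho^2)=o(n)$ to the variance of $U_i$. The first contributes a sum of $L$ independent terms in $[0,O(mp\tau_{\max}^2)]$. Since $\mathbb E[\tau_l\mid\bar w_l]=\bar w_l$, this sum has mean
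$$
pL\sum_{e\in S_i\setminus\{ij\}}(h'_e)^2\,\mathbb E\psi_{M_e}(\bar w_1)=(1+o(1))I_i
$$
by Lemma S2. It concentrates by Bernstein's inequality. ∎

**Proof of Theorem 1.** The grid $\mathcal G$ satisfies the hypothesis of Theorem S1. The risk bound follows because $\hat\theta_i$ is bounded and the exceptional event is negligible. Asymptotic normality follows from the conditional Lindeberg theorem, since $n\to\infty$.

For $0\le t\le\lambda=o(\sqrt n)$, Bernstein's inequality gives
$$
\mathbb P\big(\pm\sqrt{I_i}(\hat\theta_i-\theta_i^\star)\ge t\big)\le2e^{-(1-o(1))t^2/2}+\mathrm{negl}. \tag{S5}
$$
By monotonicity this extends to $t>\lambda$. A union bound gives the last claim. ∎

**Proof of Theorem 2.** By Lemma S2, $B_*$ and each $I_i$ change by a factor $1+o(1)$ over $\mathcal N$. The proof of Theorem 1 is unaffected if the separation drops to $\gamma/2$ and the sup norm grows by $o(1)$. So the upper bound holds uniformly on $\mathcal N$.

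For the lower bound we use the van Trees inequality (Gill and Levit, 1995). Consider a smooth scalar model with information $I(t)$, and a smooth prior that vanishes at its endpoints and has information $J$. Any estimator of $at+b$ has Bayes risk at least $a^2/(\mathbb EI(t)+J)$.

Draw the $\vartheta_j$ independently from the squared-cosine density on $\theta_j^\star\pm\lambda^{-3}/2$, for which $J=4\pi^2\lambda^6=o(n)$. Let $\theta\in\mathcal N$ be the centered version of $\vartheta$. Given the other coordinates, $\theta_i$ is affine in $\vartheta_i$ with slope $1-1/m$. By Lemma 1, its Bayes risk is at least $(1-o(1))/I_i$. Sum over $i$. ∎

**Proof of Theorem 3.** We have $\sqrt{2\log K}+\sqrt{2\log(m-K)}\ge\sqrt\lambda$. Measure distances in units of $(\min_iI_i)^{-1/2}$. There is then a threshold at distance at least $\sqrt{2\log K}+\delta\sqrt\lambda/2$ below every top score, and at least $\sqrt{2\log(m-K)}+\delta\sqrt\lambda/2$ above every other score. By (S5) and a union bound on each side, the probability that some estimate crosses it is at most $m^{-\delta^2/8+o(1)}$. ∎

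**Proof of Theorem 4.** By Theorem S1, $U_i/I_i-U_j/I_j$ has conditional variance $(1+o(1))(I_i^{-1}+I_j^{-1})$. The upper bound follows as in (S5).

For the lower bound we may assume $z=z_{ij}\le\lambda$. Let $P$ be the law of one user's answers, and let $P'$ be that law after exchanging $\theta_i^\star$ and $\theta_j^\star$. The segment between the two parameters lies in $\mathcal N$, and $I_i=(1+o(1))I_j$. Integrating the derivative of $\sqrt{P_\theta}$ along the segment and using Lemma 1 gives
$$
d^2:=\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2\le(1+o(1))\frac{(\theta_i^\star-\theta_j^\star)^2(I_i+I_j)}{4L}=(1+o(1))\frac{z^2}L.
$$
This is $o(1)$, because $L\gtrsim\lambda^{C_0}$. Let $a=1-d^2/2$ and $\bar P=\sqrt{PP'}/a$. Let $\Lambda$ be the log-likelihood ratio of $P^{\otimes L}$ to $P'^{\otimes L}$.

Exchanging the labels $i$ and $j$ preserves $\bar P$ and changes the sign of $\Lambda$. So $\Lambda$ has mean zero under $\bar P^{\otimes L}$. The inequality $xy\log^2(x/y)\le(x-y)^2$ bounds its variance by $4Ld^2/a\le5z^2$. Jensen's inequality now gives
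$$
\sum\min(P^{\otimes L},P'^{\otimes L})=a^L\,\mathbb E_{\bar P^{\otimes L}}e^{-|\Lambda|/2}\ge e^{-(1+o(1))z^2/2-2z}.
$$
The left side is at most the sum of the probabilities of misordering $i$ and $j$ under the two parameters. These probabilities are equal by equivariance. ∎

**Proof of Theorem 5.** It suffices to show that one of the two vectors in Step 0 satisfies
$$
mp\langle u,\tau\rangle^2\succeq\eta^{-20}\quad\text{w.h.p.} \tag{S6}
$$
Indeed, clipping changes $\langle u,\tau\rangle$ by at most $\sum_{|u_l|>\sqrt{mp}}|u_l|\le(mp)^{-1/2}$. By Lemma S5, some $\theta(u,3,c)$ is then within $\tilde O(\eta^{10})$ of $\theta^\star$. After rounding, Theorem S1 applies.

Bernstein's inequality and Assumption 3 give $\sum_l\tau_l\asymp L\mathbb E\tau$ and $\|\tau\|^2\asymp LB$ w.h.p. If the first term in (7) is the larger, then $u\propto\mathbf 1$ satisfies (S6). Otherwise $k\ge1$, since $B\le\mathbb E\tau$.

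In that case write $X^{(a)}=p\tau d_a^\top+E_a$, where $(d_a)_j=\sum_{r:jr\in H_a}M_{jr}$. We have $\langle d_a,\theta^\star\rangle=\sum_{jr\in H_a}M_{jr}(\theta_j^\star-\theta_r^\star)\succeq m^2$. Hence $m^{3/2}\preceq\|d_a\|\le m^{3/2}$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered matrices $Z_s$ of polynomial size and norm at most $b$, it gives $\|\sum Z_s\|_{\rm op}\preceq\sqrt V+b$ w.h.p. Here $V$ is the larger of the norms of $\sum\mathbb EZ_sZ_s^\top$ and $\sum\mathbb EZ_s^\top Z_s$. Condition on $\tau$. Each answer on $H_a$ contributes a multiple of $\mathbf e_l(\mathbf e_j-\mathbf e_r)^\top$ to $E_a$. So for any fixed matrix $W$ with $L$ rows,
$$
\|W^\top E_a\|_{\rm op}\preceq\sqrt k\,\|W\|_{\rm op}+\sqrt{mp}\,\|W\|_F. \tag{S7}
$$

Put $n_B=mpLB\ge n$, $\Gamma^2=kn_B$ and $\zeta=1+1/(kB)$. Then $n_B/\zeta\gtrsim\eta^{-20}$ by (7) and Assumption 3. Let $X=X^{(1)}$. Taking $W$ to be the identity and then $\tau$ in (S7) gives
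$$
\|X\|_{\rm op}\preceq\Gamma\sqrt\zeta,\qquad\|X^\top\tau\|\succeq\Gamma\|\tau\|.
$$
Now $X^\top X^{(2)}=p(X^\top\tau)d_2^\top+X^\top E_2$, and the first term has norm $\succeq\Gamma^2$. Apply (S7) conditionally on $X$, using $\|X\|_F\le\sqrt m\|X\|_{\rm op}$. The second term has norm $\tilde O(\sqrt{k\zeta}\,\Gamma)=\tilde O(\eta^{10}\Gamma^2)$.

The top left singular vector therefore satisfies $|\langle v,X^\top\tau\rangle|\ge\|X^\top\tau\|/2$. For $u=Xv/\|Xv\|$ we get $mp\langle u,\tau\rangle^2\succeq n_B/\zeta$, which is (S6). ∎

**Proof of Theorem 6.** For a slot $s=(l,e)$ let $\mu_s=\tau_lM_e(\theta)\in[-\frac12,\frac12]$. For a set $T$ of slots, let $\mathrm{cum}(T)$ be the joint cumulant of $\theta_1$ and $(\mu_s)_{s\in T}$. Condition on the set of observed slots. Then $\phi=\sum_S\phi_SY^S$ is multilinear in the observed signs, with degree at most $D=m^{\delta/15}$.

We first adapt the argument of Schramm and Wein (2022). Generate $Y_s$ by copying an independent fair sign $Z_s$ with probability $1/2$, and otherwise drawing a sign with mean $2\mu_s$. Then
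$$
\mathbb E[\phi\mid Z]=\sum_T2^{-|T|}b_TZ^T,\qquad b_T=\sum_{S\supset T}\phi_S\,\mathbb E\mu^{S\setminus T},
$$
so $\mathbb E\phi^2\ge\sum_T4^{-|T|}b_T^2$. The moment–cumulant formula gives $\mathbb E[\theta_1\phi]=\sum_T\mathrm{cum}(T)b_T$. Apply Cauchy–Schwarz to this sum, and again when averaging over the observed slots. Unconditionally,
$$
(\mathbb E[\theta_1\phi])^2\le\mathbb E\phi^2\sum_{1\le|T|\le D}(4p)^{|T|}\mathrm{cum}(T)^2. \tag{S8}
$$

Let $T$ have $d$ slots and involve $u$ users. Its pairs, together with item 1, form a multigraph. Let $c$ be the number of components that do not contain item 1. If $\mathrm{cum}(T)\ne0$, two inequalities hold.

- We have $d\ge u+c$. Otherwise the incidence graph between the $u$ users and the $c+1$ components is disconnected, and the variables split into two independent families.
- We have $d\ge2c$. Otherwise some component without item 1 consists of one slot. Exchanging the scores of its endpoints changes the sign of exactly one argument of the cumulant.

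At most $d+c$ items other than 1 occur, so there are at most $L^um^{d+c}(Cd^3)^d$ such sets. In the expansion of the cumulant over partitions, each user appears in some block. Hence $|\mathrm{cum}(T)|\le(d+1)^{2d+1}\alpha^u$.

Put $x=L\alpha^2k^2/m$. The sets with parameters $(d,u,c)$ contribute at most
$$
(Cd^7)^d\,x^uk^{d-2u}m^{u+c-d}
$$
to (S8). If $d\le2u$, the last three factors multiply to at most $x^u\le m^{-\delta d/2}$. If $d>2u$, use $c\le d/2$ to bound their product by $x^u(k^2/m)^{d/2-u}\le m^{-\delta d/2}$.

The sum in (S8) is thus at most $\sum_{1\le d\le D}(CD^7m^{-\delta/2})^d=o(1)$. Therefore $\mathbb E(\phi-\theta_1)^2\ge\mathbb E\theta_1^2-o(1)$. ∎

### S.2.3 Proof of All Lemmas

We drop the superscript $A$ when the set is clear.

**Proof of Lemma 1.** Treat the $M_e$ as free parameters, evaluated at $\theta$, and let $\xi_e$ be one user's score for $M_e$. If $A$ consists of all pairs except $e$, then $\xi_e=Y_ew/(1+Y_ewM_e)$. Hence
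$$
\mathbb E\xi_e^2=p\,\mathbb E\psi_{M_e}(w^A).
$$

Now let $A$ omit two pairs $e$ and $e'$. For $y,y'\in\{\pm1\}$, put $a=yM_e$ and $a'=y'M_{e'}$. Given $Y_A$, the outcome $(Y_e,Y_{e'})=(y,y')$ has probability $p^2D/4$, where
$$
D=1+w(a+a')+saa'\ge(1-h_0)^2.
$$
On this outcome, $\xi_e=y(w+sa')/D$ and $\xi_{e'}=y'(w+sa)/D$. On all other outcomes their product vanishes. The identity $(w+sa)(w+sa')=sD-v$ gives
$$
\mathbb E[\xi_e\xi_{e'}\mid Y_A]=-\frac{p^2v}4\sum_{y,y'}\frac{yy'}D.
$$
The last sum is the integral of $\partial_y\partial_{y'}D^{-1}$ over $[-1,1]^2$. It is $O(s)$, since $w^2\le s\le w$. Lemmas S1 and S2 give $|\mathbb E\xi_e\xi_{e'}|\lesssim p\lambda^2B_*/N$.

The score in direction $x$ is $\sum_ex_e\xi_e$, where $x_e=\nabla M_e(\theta)^\top x$ and $\sum_e|x_e|\lesssim m\|x\|$. Over $L$ users, the off-diagonal terms contribute $O(\lambda^2n\|x\|^2/m)=o(n\|x\|^2)$. By Lemma S2, the diagonal terms contribute $(1+o(1))\sum_ix_i^2I_i$. ∎

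**Proof of Lemma 2 and Example 1.** The two identities are properties of conditional expectation. The statistic $\sum_eM_eY_e/(p\sum_eM_e^2)$ estimates $\tau$ with mean squared error $O(1/k)$, and $w$ does at least as well. Since $2\le\psi_x''\lesssim1$ for $|x|\le h_0$, Taylor's formula around $w$ gives $\mathbb E\psi_x(\tau)-\mathbb E\psi_x(w)\asymp\mathbb E(\tau-w)^2$.

In the example, let $P_0$ and $P_1$ be the laws of $Y$ given $\tau=0$ and $\tau=t$, and let $P$ be their mixture. Then
$$
B_*=t^2\alpha^2\sum\frac{P_1^2}P\le2t^2\alpha^2\prod_e(1+pt^2M_e^2),
$$
$$
B-B_*=t^2\alpha(1-\alpha)\sum\frac{P_0P_1}P\le t^2\sqrt\alpha\sum\sqrt{P_0P_1}\le t^2\sqrt\alpha\prod_e\Big(1-\frac{pt^2M_e^2}8\Big).
$$
Divide by $B=\alpha t^2$. ∎

**Proof of Lemma S1.** If $\rho\ge1$, the first claims are trivial, and $vs\le w^2\le\rho^2w^2$.

Let $\rho<1$, and let $\check\tau$ be $\sum_AM_eY_e/(p\sum_AM_e^2)$ clipped to $[0,1]$. Assumption 2 gives $\sum_AM_e^2\gtrsim N$. By Bernstein's inequality, $q=\mathbb P(|\tau-\check\tau|>\rho/4\mid Y_A)$ satisfies $\mathbb Eq\le2e^{-c\lambda^2}$. Also $|w-\check\tau|\le\rho/4+q$. Markov's inequality gives $q\le(mL)^{-2}\le\rho/2$ w.h.p., which proves the first claims.

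Let $\tau'$ be an independent draw from the posterior. Outside posterior probability $2q$, we have $(\tau-\tau')^2\le\min\{\rho(\tau+\tau'),\rho^2\}$. Since $v=\frac12\mathbb E[(\tau-\tau')^2\mid Y_A]$, it follows that $v\le\min(\rho w,\rho^2)+q$. Therefore
$$
vs=v^2+vw^2\le3\rho^2w^2+3q.
$$
Take expectations and use $p\rho^2=\lambda^2/N$. ∎

**Proof of Lemma S2.** Let $e\notin A$. Given $Y_A$, the answer $Y_e=y\in\{\pm1\}$ has probability $p(1+ywM_e)/2$. It moves the posterior mean by $d_y=yM_ev/(1+ywM_e)$. These moves average to zero, so
$$
\mathbb E\psi(w^{A\cup\{e\}})-\mathbb E\psi(w^A)=\frac p2\,\mathbb E\sum_y(1+ywM_e)\big[\psi(w+d_y)-\psi(w)-\psi'(w)d_y\big].
$$
Both $d_y$ and its derivative in $M_e$ are $O(v)$. So the right side and its derivative in $M_e$ are $O(p\,\mathbb Ev^2)$. By Lemma S1, this is $O(\lambda^2\mathbb E_\theta w^2/N)+\mathrm{negl}$, where $w$ is now the posterior mean given all answers.

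Take $A$ to be all pairs except $e$. Then $\mathbb E\psi(w^A)$ does not depend on $M_e$, so the same bound holds for $\partial\,\mathbb E\psi(w)/\partial M_e$. Along the segment from $\theta^\star$ to $\theta$, each of the $N$ entries moves by $O(\lambda^{-3})$. Grönwall's inequality with $\psi(t)=t^2$ gives $\mathbb E_\theta w^2\asymp B_*$ on the segment. Integrating the derivative for general $\psi$ proves the second claim. Adding the pairs of $A'\setminus A$ one at a time proves the first. ∎

**Proof of Lemma S3.** Given the answers on $A$, the variables $\tau_l-w_l^A$ are independent and centered. Replace each by zero when its absolute value exceeds $\rho$. By Lemma S1, w.h.p. nothing changes, and the new conditional means are at most $(mL)^{-2}$ in absolute value. Hoeffding's inequality and a union bound give, for all $x$ in the family,
$$
|\langle\tau-w^A,x\rangle|\lesssim\big(\rho\sqrt{m\lambda}+\sqrt L(mL)^{-2}\big)\|x\|\preceq\|x\|/\sqrt{mp}.\qquad∎
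$$

**Proof of Lemma S4.** For $t>0$ let
$$
\chi(t)=\frac{h(t)}{th'(t)}=\int_0^1\frac{f(ut)}{f(t)}\,du.
$$
The function $-\log f$ is convex and strictly increasing on $[0,\infty)$. So the integrand is strictly increasing in $t$ for $u<1$, and so is $\chi$. By compactness, for bounded $a,b\ge\gamma/2$,
$$
(a+b)\chi(a+b)-a\chi(a)-b\chi(b)\gtrsim1. \tag{S9}
$$
The graph $H$ has $\succeq m^3$ triangles with one vertex in each of $V_1,V_2,V_3$. Each edge lies in at most $m$ of them.

(a) Consider such a triangle, with consecutive gaps $a,b$ under $\theta^\star$ and $a',b'$ under $\theta'$. Let $R$ be the largest of
$$
|ch(a')-h(a)|,\qquad|ch(b')-h(b)|,\qquad|ch(a'+b')-h(a+b)|.
$$
We claim that $\min(|c-1|,1)\lesssim R$. Squaring and summing over triangles then proves (a).

If the claim fails, there is a sequence with $R=o(\min(|c-1|,1))$. Along a subsequence the gaps converge and $c\to c_0\in[0,\infty]$. We have $c_0>0$ because $h(a)\ge h(\gamma)$. There are three cases.

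- If $c_0=\infty$, then $a'$ and $b'$ are $O(1/c)$. Linearizing $h$ at zero gives $h(a+b)=h(a)+h(b)$ in the limit. This contradicts the strict concavity of $h$ on $[0,\infty)$.
- If $c_0\notin\{1,\infty\}$, let $\varphi(t)=h^{-1}(h(t)/c_0)$ on $(0,a+b]$. In the limit, $\varphi(a+b)=\varphi(a)+\varphi(b)$. But $d\log\varphi/d\log t=\chi(\varphi(t))/\chi(t)$ is always above 1 or always below 1. So $\varphi(t)/t$ is strictly monotone, a contradiction.
- If $c_0=1$, then $a'-a=-(c-1)a\chi(a)+o(|c-1|)$, and likewise for $b$ and $a+b$. Adding the first two relations and subtracting the third contradicts (S9).

(b) Let $R_e=\nabla M_e(\theta)^\top x+yM_e(\theta)$. For $e=jr$ with gap $t=\theta_j-\theta_r>0$, we have $R_e/h'(t)=x_j-x_r+yt\chi(t)$. Around a triangle the $x$ terms cancel, so (S9) bounds $y^2$ by a constant times the sum of the three $R_e^2$. Summing over triangles gives $m^2y^2\preceq\sum_HR_e^2$. Hence also $\sum_{jr\in H}(x_j-x_r)^2\preceq\sum_HR_e^2$.

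Finally, route each pair of items through its common neighbors:
$$
2m\|x\|^2=\sum_{j,j'}(x_j-x_{j'})^2\preceq\sum_{jr\in H}(x_j-x_r)^2.\qquad∎
$$

**Proof of Lemma S5.** Condition on $\tau$ and $u$. Then $p^{-1}\sum_lu_l^\flat X^{(a)}_{lj}$ has mean $c_*\sum_{r:jr\in H_a}M_{jr}$ and variance at most $m/p$. Its terms are bounded by $\sqrt{m/p}$. So w.h.p. its deviation is $\tilde O(\sqrt{m/p})$ for all $j$.

Let $\Delta=\theta(u,a,c)-\theta^\star$, and let $b$ be the right side of the claimed bound. By (3), for all $j$,
$$
\sum_{r:jr\in H_a}\big[\bar h(\theta_j^\star-\theta_r^\star+\Delta_j-\Delta_r)-\bar h(\theta_j^\star-\theta_r^\star)\big]=\tilde O(mb).
$$
Let $j$ maximize $\Delta$ and let $j'$ minimize it. The terms in row $j$ are nonnegative, and those in row $j'$ are nonpositive. Subtract the two rows, keep only the common neighbors, and use $\bar h'\ge h'(4\kappa)$. This gives $\Delta_j-\Delta_{j'}\preceq b$. Since $\Delta$ is centered, $\|\Delta\|_\infty\preceq b$. ∎

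**Proof of Lemma S6.** Write $w=w^{A_i}$. If $t_0<1$, then $\rho\le\eta t_0$. In that case Lemma S1 and Bernstein's inequality, applied given $\tau$ and $\theta'$, show that w.h.p. every user satisfies
$$
\tilde t=w+O(\eta(w+t_0)).
$$
Suppose that $t_0<1$ and a cell contains a user with $\tilde t\ge t_0$. The clipping of $\tilde t$ is inactive in that cell, and its values agree up to a factor $e^\eta$. Thus $w=\tilde t(1+O(\eta))$ for every user in it, and the claim follows.

In every other cell, either $t_1=1$ or each user has $w+\rho\le t_1$. By Lemma S1, each of its users has $\tau\le t_1$ and posterior mass at most $(mL)^{-2}$ above $t_1$. Up to a term that does not depend on $t$, the user's log-likelihood for strength $t$ is
$$
\sum_{e\in A_i}\log(1+tM_eY_e)=\sum_{q\ge1}\frac{(-1)^{q+1}}q\,t^qP_q(\theta^\star).
$$
We have $kt_1^2\le4\eta^{-4}$, and w.h.p. each user has $\tilde O(k+1)$ answers. It follows that, for all $q\ge1$,
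$$
t_1^q|P_q(\theta')|\preceq\eta^{-4}h_0^q,\qquad t_1^q|P_q(\theta')-P_q(\theta^\star)|\preceq\eta^3qh_0^q.
$$
For $q\ge2$ these bounds use only the number of answers. For $q=1$ they use Bernstein's inequality: a linear form in the answers with coefficients bounded by 1 is $\tilde O(k\tau+\sqrt k+1)$.

So the clipping of $t_1^qP_q(\theta')$ is inactive, and the terms with $q>Q$ sum to $O(\eta)$. On $[0,t_1]$, the log-likelihoods of two users in the cell therefore differ by at most $\sum_{q\le Q}\eta^2/q+O(\eta)=O(\eta)$. Their posterior means given $\tau\le t_1$ agree up to a factor $e^{O(\eta)}$. Each differs from the full posterior mean by at most $(mL)^{-2}$. ∎
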